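# A short pathwise proof of the diffusion limit of an Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basak and Biswas showed that a random walk Metropolis chain, with its proposal scale tuned by the acceptance indicator, converges after rescaling to a degenerate two-dimensional diffusion. Their proof computes five infinitesimal moments and appeals to a general convergence theorem for Markov chains. We give a direct proof. The chain and the diffusion are driven by one Brownian motion, the rejection probability is expanded to first order, and Gronwall's inequality finishes the argument. We assume that the target density is positive with a locally Lipschitz derivative on an interval, and that the diffusion does not explode there. The convergence obtained is in probability, uniformly on bounded time intervals. A supplementary argument gives the same convergence for every continuously differentiable density on the line, from any starting point where it is positive.

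**Keywords and phrases:** Adaptive MCMC, diffusion approximation, coupling, rejection probability, SDE.

**AMS Subject classification:** 60J22, 65C05, 65C30, 65C40

## 1 Introduction

The random walk Metropolis algorithm samples from a density $\psi(\cdot)$ by proposing a Gaussian step and then accepting or rejecting it. Its performance depends on the scale of that step (see [12]). Adaptive MCMC (AMCMC) lets the run itself choose the scale (see [8, 13]).

Basak and Biswas [1] studied a scheme, suggested by P. Green, in which the scale grows after an acceptance and shrinks after a rejection. Their main theorem identifies the joint small-step limit of position and scale as the solution of an SDE. The only proofs we know are those in [1] and in the later paper [2]. Both compute the limits of two drift coefficients and three covariance coefficients, and then pass from these to the process, in [2] explicitly by the theorem of Stroock and Varadhan [14].

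In this paper we compare paths instead. If the proposals are built from the increments of a Brownian motion, the noise term of the SDE is already present in the chain, exactly. Apart from a deterministic term, all that remains is a correction made at each rejection. Rejections are rare, so the corrections can be replaced by their conditional means, and one expectation gives both components of the drift. No tightness argument, martingale problem or limit theorem is needed.

The ingredients have precedents. Gelfand and Mitter [6] obtained the Langevin limit of the non-adaptive chain, and in [7] they wrote a Metropolis chain as a Langevin recursion plus an error term. A decomposition into drift and martingale is also used in [11]. Bou-Rabee and Vanden-Eijnden [4] compared a Metropolized scheme and a diffusion along the same Brownian path (see also [5]). There the proposal already contains the drift and rejections are an error, whereas here rejections create the drift. The stopped Gronwall estimate is the usual one for Euler schemes (see [9]). Our contribution is to combine these ideas into a short proof for the adaptive chain.

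Section 2 defines the chain and the coupling. Section 3 states the main theorem and contains its whole proof. Section 4 compares our hypotheses with those of [1, 2] and weakens them further. Section 5 concludes. The Appendix serves only Section 4.

## 2 Definition of the Adaptive MCMC model and its coupling

Fix $x_0\in\mathbf R$ with $\psi(x_0)>0$, and fix $\theta_0>0$ and $p>0$. For $n\ge1$ put $h=n^{-1/2}$ and $t_i=i/n=ih^2$. The $n$th chain of [1] is

$$
x_{i+1}=x_i+h\theta_i\xi_{i+1}\epsilon_{i+1},\qquad
\theta_{i+1}=\theta_i\,e^{h(\xi_{i+1}-p_{n,i})}. \tag{2.1}
$$

The $\epsilon_i$ are independent $N(0,1)$ variables, and $\xi_{i+1}\in\{0,1\}$ is the acceptance indicator. Given the past and $\epsilon_{i+1}$, the proposal is rejected with probability $\rho(x_i,h\theta_i\epsilon_{i+1})$, where

$$
\rho(x,v)=\Big(1-\frac{\psi(x+v)}{\psi(x)}\Big)^+ .
$$

The benchmarks are deterministic and satisfy $p_{n,i}\approx 1-p/\sqrt n$, in the sense that

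$$
d_n:=\sup_i\big|\sqrt n\,(1-p_{n,i})-p\big|\to0 .
$$

The embedded process is $\mathbf Y_n(t)=(x_i,\theta_i)$ for $t_i\le t<t_{i+1}$.

We realise all the chains on one probability space. Let $W$ be a standard Brownian motion, and let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of $W$. Set

$$
\epsilon_{i+1}=\frac{W(t_{i+1})-W(t_i)}{h},\qquad
r_{i+1}=1-\xi_{i+1}=\mathbf 1\{U_{i+1}<\rho(x_i,h\theta_i\epsilon_{i+1})\}.
$$

This gives each chain its prescribed law. For fixed $n$, let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $W$ up to time $t$ and the $U_i$ with $t_i\le t$. Write $E_i$ for conditional expectation given $\mathcal F_{t_i}$.

We use one standard existence result (see [10, Chapter IV], with a cut-off). An SDE whose coefficients are locally Lipschitz on an open set has a pathwise unique strong solution up to its *explosion time*, the time by which it has left every compact subset of that set.

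## 3 Main Theorem

Let $I$ be an open interval containing $x_0$ on which $\psi$ is positive and differentiable. Put $g=\psi'/\psi$ on $I$ and $g=0$ elsewhere. The limiting SDE for $\mathbf Y=(X,\Theta)$, on $I\times(0,\infty)$ and started at $(x_0,\theta_0)$, is

$$
dX=\frac{\Theta^2}{2}\,g(X)\,dt+\Theta\,dW,\qquad
d\Theta=\Theta\Big(p-\frac{\Theta}{\sqrt{2\pi}}\,|g(X)|\Big)dt. \tag{3.1}
$$

This is equation (3.1) of [1], where the second component of the driving Wiener process has coefficient zero.

**THEOREM 1** *Assume that*

*(A1) $\psi'$ is locally Lipschitz on $I$;*

*(A2) the solution $\mathbf Y$ of (3.1) does not explode.*

*Then, for every $T>0$,*

$$
\sup_{t\le T}|\mathbf Y_n(t)-\mathbf Y(t)|=O_P\big(n^{-1/4}+d_n\big).
$$

*In particular, $\mathbf Y_n$ converges weakly to $\mathbf Y$ in $D([0,\infty),\mathbf R^2)$.*

**Proof.** Use the coordinates $z=(x,\log\theta)\in S:=I\times\mathbf R$. Write $Z$, $Z_n$ and $z_i$ for $\mathbf Y$, $\mathbf Y_n$ and $(x_i,\theta_i)$ in these coordinates. Then (3.1) becomes $dZ=\beta(Z)\,dt+\alpha(Z)\,dW$, where

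$$
\alpha(z)=(\theta,0),\qquad
\beta(z)=\Big(\frac{\theta^2}{2}g(x),\; p-\frac{\theta}{\sqrt{2\pi}}|g(x)|\Big).
$$

Both coefficients are locally Lipschitz on $S$. The recursion (2.1) becomes the exact identity

$$
\begin{aligned}
z_{i+1}-z_i&=\alpha(z_i)\big(W(t_{i+1})-W(t_i)\big)+J_{i+1},\\
J_{i+1}&:=\big(0,\,h(1-p_{n,i})\big)-h\,r_{i+1}\,(\theta_i\epsilon_{i+1},\,1).
\end{aligned} \tag{3.2}
$$

Fix $T$ and a compact set $K_0\subset S$ containing $z_0$. Choose $\delta_0>0$ so that the closed $\delta_0$-neighbourhood $K$ of $K_0$ lies in $S$. All constants, including those in $O(\cdot)$, depend only on $\psi,p,K$ and $T$.

*Step 1: the rejections.* For $z\in K$ and all $v\in\mathbf R$,

$$
\rho(x,v)=\big(-g(x)v\big)^++O(v^2). \tag{3.3}
$$

For small $|v|$ this holds because $\psi(x+v)/\psi(x)=1+g(x)v+O(v^2)$ and $a\mapsto a^+$ is Lipschitz. For $|v|$ bounded away from zero it holds because $0\le\rho\le1$.

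Suppose $z_i\in K$, and abbreviate $g=g(x_i)$, $\theta=\theta_i$, $\epsilon=\epsilon_{i+1}$. We have $(-g\epsilon)^+=\frac12(|g||\epsilon|-g\epsilon)$. Since $\epsilon$ is symmetric, with $E\epsilon^2=1$ and $E|\epsilon|=\sqrt{2/\pi}$, (3.3) gives

$$
\begin{aligned}
E_i\big[r_{i+1}(\theta\epsilon,1)\big]
&=\frac{h\theta}{2}\,E_i\big[(|g||\epsilon|-g\epsilon)\,(\theta\epsilon,1)\big]+O(h^2)\\
&=h\Big(-\frac{\theta^2g}{2},\;\frac{\theta|g|}{\sqrt{2\pi}}\Big)+O(h^2).
\end{aligned}
$$

It also gives $E_i[r_{i+1}(\theta^2\epsilon^2+1)]=O(h)$. Hence, on $\{z_i\in K\}$,

$$
E_iJ_{i+1}=h^2\beta(z_i)+O\big(h^2(h+d_n)\big),\qquad
E_i|J_{i+1}-E_iJ_{i+1}|^2=O(h^3). \tag{3.4}
$$

*Step 2: the chain almost solves the SDE.* Define

$$
\tilde Z_n(t)=z_0+\int_0^t\beta(Z_n)\,ds+\int_0^t\alpha(Z_n)\,dW .
$$

Let $\tau\le T$ be any stopping time such that $Z_n(s)\in K$ for $s<\tau$. We claim that

$$
E\sup_{t\le\tau}|Z_n(t)-\tilde Z_n(t)|^2\le C(h+d_n^2). \tag{3.5}
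$$

Let $t\le\tau$ and $m=\lfloor nt\rfloor$. The Brownian terms up to time $t_m$ cancel by (3.2), so

$$
Z_n(t)-\tilde Z_n(t)=\sum_{i<m}\mathbf 1\{z_i\in K\}\big(J_{i+1}-h^2\beta(z_i)\big)-\big(\tilde Z_n(t)-\tilde Z_n(t_m)\big).
$$

The sum has at most $T/h^2$ terms. By (3.4), it is a martingale plus $O(h+d_n)$. By (3.4) and Doob's inequality, the expected squared maximum of this martingale is at most $4(T/h^2)\,Ch^3=O(h)$.

The last bracket is at most $C(h^2+\omega_m)$ in norm, where $\omega_i=\sup_{t_i\le s\le t_{i+1}}|W(s)-W(t_i)|$. Brownian scaling gives $E\omega_i^4=Ch^4$, so

$$
E\max_{i\le nT}\omega_i^2\le\Big(\sum_{i\le nT}E\omega_i^4\Big)^{1/2}=O(h).
$$

This proves (3.5).

*Step 3: Gronwall's inequality.* For $0<\delta\le\delta_0$ take

$$
\tau=T\wedge\inf\{t:\ Z(t)\notin K_0\ \text{ or }\ |Z_n(t)-Z(t)|>\delta\},
$$

and put $u(t)=E|Z_n(t\wedge\tau)-Z(t\wedge\tau)|^2$. Before time $\tau$ both processes lie in $K$, where $\alpha$ and $\beta$ are Lipschitz. Write $Z_n-Z=(Z_n-\tilde Z_n)+(\tilde Z_n-Z)$. Then (3.5), the Cauchy–Schwarz inequality and Itô's isometry give

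$$
u(t)\le C(h+d_n^2)+C\,E\int_0^{t\wedge\tau}|Z_n-Z|^2ds\le C(h+d_n^2)+C\int_0^tu(s)\,ds .
$$

The first inequality also shows that $u$ is bounded. Therefore $u(T)\le C(h+d_n^2)$.

If $Z$ stays in $K_0$ on $[0,T]$ and $\sup_{t\le T}|Z_n-Z|>\delta$, then $|Z_n(\tau)-Z(\tau)|\ge\delta$ by right continuity. By Chebyshev's inequality,

$$
P\Big(\sup_{t\le T}|Z_n-Z|>\delta\Big)\le P\big(Z\text{ leaves }K_0\text{ by time }T\big)+\frac{C(h+d_n^2)}{\delta^2}.
$$

By (A2), the first term can be made arbitrarily small by the choice of $K_0$. For $\delta=M(h^{1/2}+d_n)$ and large $n$, the second is at most $C/M^2$. Since $z\mapsto(x,\theta)$ is Lipschitz on $K$, the theorem follows. ∎

**Remark 1** *For the standard MCMC, keep $\theta_i=\theta_0$ and delete the second coordinate throughout. Under (A1), the same proof gives the limit $dX=\frac12\theta_0^2\,g(X)\,dt+\theta_0\,dW$, provided this equation does not explode. The drift has a plus sign, as in [2]; the minus sign in equation (3.2) of [1] is a misprint.*

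## 4 Comparison with the earlier hypotheses

The theorem in [1] lists no conditions on $\psi$. Its proof uses a second-order Taylor expansion of $\psi$, and supposes that the SDE has a unique, non-explosive solution. In [2, Remark 2] the coefficients are assumed to be locally Lipschitz and of linear growth. Condition (A1) holds whenever $\psi$ is $C^2$ on $I$, or $g$ is locally Lipschitz there. So Theorem 1 covers these settings, needs no growth condition, and has a stronger conclusion.

One can ask for still less.

**THEOREM 2** *Suppose only that $\psi$ is positive and continuously differentiable on $I$.*

*(i) Equation (3.1) has a pathwise unique strong solution up to its explosion time $\zeta$.*

*(ii) If $\zeta=\infty$ a.s., then $\sup_{t\le T}|\mathbf Y_n(t)-\mathbf Y(t)|\to0$ in probability for every $T$.*

*(iii) If $\psi$ is continuously differentiable on $\mathbf R$, and $I$ is the component of $\{\psi>0\}$ containing $x_0$, then $\zeta=\infty$ a.s.*

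The proof is in the Appendix and reuses the three steps above. By (iii), condition (A2) is automatic when $I=\mathbf R$. In particular, Theorem 1 applies to the Normal, Cauchy and $t(2)$ targets of [1].

**Remark 2** *When $I\ne\mathbf R$, non-explosion is a real restriction. For the Exponential target, $g=-1$ on $(0,\infty)$, so $\Theta$ is deterministic and $X$ reaches $0$ with positive probability. The chain never becomes negative, and (3.1) alone does not describe it after that time.*

## 5 Conclusion

In the coordinates $(x,\log\theta)$, the adaptive chain is a Brownian step plus a deterministic shift and a correction at rejections. The odd part of the linearised rejection probability produces the Langevin drift, and the even part produces the term $|\psi'|/\psi$ in the equation for the scale. The single variance bound in (3.4) replaces the three covariance calculations of [1], and Gronwall's inequality replaces the general convergence theorem. Our results concern bounded time intervals. They do not address convergence to stationarity, or the behaviour at a point where the density jumps.

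## 6 Appendix: proof of Theorem 2

### 6.1 Existence and uniqueness

We remove the non-Lipschitz terms by a change of variables, following the idea of Zvonkin [15]. Define $s,f\in C^2(I)$ by $s(x_0)=f(x_0)=0$ and

$$
s'(x)=\frac1{\psi(x)},\qquad f'(x)=\sqrt{\frac2\pi}\;\frac1{\psi(x)}\int_{x_0}^x|\psi'(y)|\,dy .
$$

Then $s''+gs'=0$ and $f''+gf'=\sqrt{2/\pi}\,|g|$. The map $F(z)=(s(x),\,\theta+f(x))$ is one-to-one and $C^2$, with Jacobian determinant $\theta/\psi(x)>0$. It is therefore a $C^2$ diffeomorphism of $S$ onto an open set. Moreover,

$$
\begin{aligned}
A&:=(DF)\alpha=\theta\,\big(s'(x),f'(x)\big),\\
B&:=(DF)\beta+\tfrac12\theta^2\,\partial_x^2F=(0,\,p\theta).
\end{aligned}
$$

By Itô's formula, applied to $F$ and to $F^{-1}$, the process $Z$ solves its SDE if and only if $V=F(Z)$ solves

$$
dV=B(F^{-1}(V))\,dt+A(F^{-1}(V))\,dW .
$$

These coefficients are $C^1$, hence locally Lipschitz. This proves (i).

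### 6.2 Convergence

Since $\psi'$ is uniformly continuous on compact subsets of $I$, (3.3) holds with error at most $|v|\,w(|v|)$. Here $w$ is bounded and nondecreasing, with $w(0+)=0$. By dominated convergence, (3.4) holds with an error in the mean that is uniformly $o(h^2)$, and with the same variance bound. Step 2 then gives

$$
e_n:=\sup_{t\le\tau}|Z_n(t)-\tilde Z_n(t)|\to0\quad\text{in }L^2,
$$

uniformly over the stopping times allowed there.

Fix $\delta\in(0,\delta_0]$. Define $\tau$ as in Step 3, but stop also when $|\tilde Z_n-Z|>\delta$. All three processes lie in $K$ before $\tau$, and the continuous processes $Z$ and $\tilde Z_n$ lie in $K$ at $\tau$ as well. Up to time $\tau$, Itô's formula gives

$$
dF(\tilde Z_n)=\big(B(\tilde Z_n)+b_n\big)dt+\big(A(\tilde Z_n)+a_n\big)dW,
$$

where

$$
|a_n|+|b_n|\le C\big(|\alpha(Z_n)-\alpha(\tilde Z_n)|+|\beta(Z_n)-\beta(\tilde Z_n)|\big).
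$$

On $K$ the functions $\alpha$ and $\beta$ are bounded and uniformly continuous. Since $e_n\to0$, it follows that $E\int_0^\tau(|a_n|^2+|b_n|^2)\,dt\to0$.

The maps $F^{-1}$, $A\circ F^{-1}$ and $B\circ F^{-1}$ are Lipschitz on the compact set $F(K)$. As in Step 3, the function

$$
u(t)=E\big|F(\tilde Z_n(t\wedge\tau))-F(Z(t\wedge\tau))\big|^2
$$

therefore satisfies $u(t)\le o(1)+C\int_0^tu$, so $u(T)\to0$. Hence $\tilde Z_n(\tau)-Z(\tau)\to0$ in $L^2$, and so does $Z_n(\tau)-Z(\tau)$.

If $Z$ stays in $K_0$ on $[0,T]$ and $\sup_{t\le T}|Z_n-Z|>\delta$, one of these two differences has norm at least $\delta$. That event thus has probability tending to zero. Enlarging $K_0$ proves (ii).

### 6.3 Non-explosion

For $t<\zeta$, the equation for $\Theta$ gives $\Theta(t)\le\theta_0e^{pt}$ and

$$
\int_0^t\frac{\Theta^2}{2}|g(X)|\,du=\sqrt{\frac\pi2}\Big(\theta_0-\Theta(t)+p\int_0^t\Theta\,du\Big)\le\sqrt{\frac\pi2}\;\theta_0e^{pt}.
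$$

A bound of this kind appears in [3] for the Normal target. On $\{\zeta<\infty\}$, the drift of $X$ therefore has finite total variation on $[0,\zeta)$, and its martingale part has finite quadratic variation. So $X(t)$ almost surely has a finite limit $a$ as $t\uparrow\zeta$.

If $a\in I$, then $g(X)$ is bounded on $[0,\zeta)$, and so is the derivative of $\log\Theta$. Then $Z$ stays in a compact subset of $S$, contrary to the definition of $\zeta$.

Otherwise $a$ is a finite endpoint of $I$. Then $\psi(a)=0$ and $\psi(x)\le C|x-a|$ near $a$, so $s(X(t))$ tends to $+\infty$ or to $-\infty$. But $s(X)$ is a continuous local martingale on $[0,\zeta)$, hence a time-changed Brownian motion, and such a limit has probability zero. This proves (iii). ∎
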